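# Robust Linear Optimization: A conditional-mean proof of the distribution-dependent bounds on constraint violation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Paschalidis and Kang gave two bounds on the probability that a solution of the Bertsimas–Sim robust linear program violates a constraint whose coefficients are independent, bounded and symmetric. We prove their solution-independent bound by applying Jensen's inequality once, to the data conditioned on a violation. The proof needs no ordering or truncation of coefficients, no duality, and no series expansion. The same step, with exponential tilting in place of conditioning, shows that their solution-dependent bound is at least as tight, under their assumption that the solution has no zero coordinate. For their inventory model with independent bounded demands, the argument also works without symmetry.**

***Index Terms*— Robust optimization, Budget of uncertainty, Constraint violation probability, Jensen's inequality, Inventory control.**

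## I. Introduction

A solution of a *linear programming (LP)* problem is computed from one set of data and often used under another. Robust optimization protects the solution against a prescribed set of deviations. When that set leaves out some possible outcomes, one needs to know how often the protection fails.

Soyster [1] protects against every outcome, and Ben-Tal and Nemirovski [2] reduce the resulting conservatism with ellipsoidal sets. Bertsimas and Sim [3] give each constraint a *budget* $\Gamma$ on the total scaled deviation of its coefficients. For independent, bounded and symmetric coefficients, they obtain a distribution-free bound on the violation probability.

Under the same assumptions, Paschalidis and Kang [4] sharpen this to an *a priori* bound that uses the distributions (their Theorem II.5). They also give an *a posteriori* bound that uses the solution, and state that it is at least as tight when the solution has no zero coordinate (their Theorem II.6). The latter bound has the form of the Bernstein approximation of Nemirovski and Shapiro [5]. Our purpose is to give a simpler proof of these results.

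The proofs are omitted in [4]. We could not consult the text of the journal version [6], so we compare with the established method of [3, Proposition 2 and Theorem 2], which, as we recall, [6] follows. That method has four steps:

1. Identify the largest weights in the constraint and extract a threshold from them.
2. Truncate and rescale the weights at this threshold, showing that a violation implies $\sum_j\gamma_j\eta_j\ge\Gamma$, where the $\eta_j$ are the scaled deviations and $0\le\gamma_j\le1$.
3. Apply Markov's inequality.
4. Remove the $\gamma_j$ by expanding and comparing moment generating functions.

Later treatments of budget guarantees [7], [8] use duality in place of the first two steps. They split the weight vector into a part bounded in the worst case and a part bounded by concentration.

Our proof does not modify the weights at all. It rests on the fact that *the average of the violating scenarios is itself a violating scenario*, and so must use up the budget. Some sum $\sum_j\pm\eta_j$ with fixed signs therefore has conditional mean at least $\Gamma$, and Jensen's inequality gives the a priori bound. No threshold or decomposition has to be constructed. Step 4 also disappears, since signs do not affect a symmetric distribution. To compare the two bounds of [4], we repeat the argument with a weighted average.

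The probabilistic tools are classical. Bounding the probability of a convex event through the conditional distribution is an idea of Csiszár [9], and exponential tilting goes back to Cramér; Yu [10] surveys both. Related ideas appear in the correspondence between risk measures and uncertainty sets [11], and in the description of Bernstein approximations by entropy-type uncertainty sets [7]. Our contribution is the resulting short proof of the theorems of [4], which we have not seen elsewhere.

Section II sets up the model and contains the proof. Section III treats the inventory problem of [4], and Section IV concludes.

## II. Robust Linear Optimization

### A. The Uncertainty Model and the Robust Problem

We start from the LP

$$
\max\{\mathbf c'\mathbf x:\ \mathbf A\mathbf x\le\mathbf b,\ \ \mathbf l\le\mathbf x\le\mathbf u\}. \tag{1}
$$

In row $i$, the entries with $j\in J_i$ are $a_{ij}=\overline a_{ij}+\hat a_{ij}\eta_{ij}$. Here $\hat a_{ij}>0$, and the $\eta_{ij}$ are independent random variables with mean zero and values in $[-1,1]$. The other entries equal $\overline a_{ij}$.

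**Assumption A** *Each $\eta_{ij}$ has the same distribution as $-\eta_{ij}$.*

For budgets $\Gamma_i\in(0,|J_i|]$, not necessarily integers, the *robust problem* of [3], [4] is

$$
\begin{aligned}
\max\ \ &\mathbf c'\mathbf x\\
\text{s.t.}\ \ &\sum_j\overline a_{ij}x_j+\max_{S,t}\Big\{\sum_{j\in S}\hat a_{ij}y_j+(\Gamma_i-\lfloor\Gamma_i\rfloor)\hat a_{it}y_t\Big\}\le b_i,\quad\forall i,\\
&-\mathbf y\le\mathbf x\le\mathbf y,\qquad \mathbf l\le\mathbf x\le\mathbf u,\qquad \mathbf y\ge\mathbf 0.
\end{aligned}\tag{2}
$$

The inner maximum runs over $S\subseteq J_i$ with $|S|=\lfloor\Gamma_i\rfloor$ and $t\in J_i\setminus S$. The term involving $t$ is absent when $\Gamma_i$ is an integer.

Fix any feasible solution of (2), for instance an optimal one. Fix also a row $i$, and write $J,\Gamma,\eta_j$ for $J_i,\Gamma_i,\eta_{ij}$. Define

$$
C=b_i-\sum_j\overline a_{ij}x_j,\qquad \kappa_j=\hat a_{ij}x_j,\qquad \beta_j=|\kappa_j|\qquad(j\in J).
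$$

The row is violated exactly when

$$
Y\triangleq\sum_j a_{ij}x_j-b_i=\boldsymbol\kappa'\boldsymbol\eta-C
$$

is positive. Since $y_j\ge|x_j|$, feasibility gives

$$
\sum_{j\in S}\beta_j+(\Gamma-\lfloor\Gamma\rfloor)\beta_t\le C\qquad\text{for all }S,t\text{ as above}. \tag{3}
$$

We call $\mathbf x$ *nondegenerate* if $x_j\ne0$ for all $j\in J$. This is a standing assumption in [4, Subsection II-B]. We need it only to compare the two bounds.

The following lemma is the familiar meaning of (3): deviations within the budget are harmless (cf. [3, Proposition 1]). We include its proof for completeness.

**Lemma II.1** *If $\mathbf z\in[-1,1]^J$ and $\|\mathbf z\|_1<\Gamma$, then $\boldsymbol\kappa'\mathbf z\le C$. The inequality is strict if $\mathbf x$ is nondegenerate.*

*Proof:* Increase the numbers $|z_j|$ to obtain a point $\mathbf v$ of the polytope $\{\mathbf v\in[0,1]^J:\sum_jv_j=\Gamma\}$. Then $\boldsymbol\kappa'\mathbf z\le\boldsymbol\beta'\mathbf v$, strictly if all $\beta_j>0$. A vertex of this polytope has at most one fractional coordinate, because two such coordinates could be perturbed by $\pm(\epsilon,-\epsilon)$. Hence (3) gives $\boldsymbol\beta'\mathbf v\le C$ at every vertex, and so on the whole polytope. ∎

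### B. Proofs of the Violation Probability Bounds

Under Assumption A, the distribution-free bound of [3] reads

$$
P[Y>0]\le\exp\Big[-\frac{\Gamma^2}{2|J|}\Big]. \tag{4}
$$

We recover it below and do not assume it. As in [4], "bound (4)" means the right-hand side of (4), and likewise for the other inequalities. Let $\Lambda_j(\theta)=\log E[e^{\theta\eta_j}]$. The main result is the a priori bound.

**Theorem II.2 ([4, Theorem II.5])** *Suppose that Assumption A holds and that $\mathbf x$ is feasible for (2).*

*(a) We have*

$$
P[Y>0]\le\exp\Big[-\sup_{\theta\ge0}\Big(\theta\Gamma-\sum_{j\in J}\Lambda_j(\theta)\Big)\Big]. \tag{5}
$$

*(b) Bound (5) is at most bound (4).*

*Proof:* (a) Let $V=\{Y>0\}$. We may assume $P[V]>0$. The conditional mean $\mathbf z=E[\boldsymbol\eta\mid V]$ lies in $[-1,1]^J$ and satisfies $\boldsymbol\kappa'\mathbf z>C$, so $\|\mathbf z\|_1\ge\Gamma$ by Lemma II.1. Choose a deterministic $\mathbf s\in\{-1,1\}^J$ with $\mathbf s'\mathbf z=\|\mathbf z\|_1$. For every $\theta\ge0$,

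$$
e^{\sum_j\Lambda_j(\theta)}=E\big[e^{\theta\mathbf s'\boldsymbol\eta}\big]
\ge P[V]\,E\big[e^{\theta\mathbf s'\boldsymbol\eta}\mid V\big]
\ge P[V]\,e^{\theta\mathbf s'\mathbf z}\ge P[V]\,e^{\theta\Gamma}. \tag{6}
$$

The equality holds by independence and symmetry, and the second inequality is Jensen's. This proves (5).

(b) By symmetry, $E[e^{\theta\eta_j}]=E[\cosh(\theta\eta_j)]\le\cosh\theta$. Thus $\Lambda_j(\theta)\le\int_0^\theta\tanh r\,dr\le\theta^2/2$ for $\theta\ge0$. Take $\theta=\Gamma/|J|$ in (5). ∎

We turn to the a posteriori bound.

**Theorem II.3 ([4, Theorem II.6])** *Suppose that Assumption A holds and that $\mathbf x$ is feasible for (2).*

*(a) We have*

$$
P[Y>0]\le\exp\Big[-\sup_{\tau\ge0}\Big(\tau C-\sum_{j\in J}\Lambda_j(\tau\beta_j)\Big)\Big]. \tag{7}
$$

*(b) If $\mathbf x$ is nondegenerate, bound (7) is at most bound (5).*

*Proof:* (a) This is Chernoff's bound. For $\tau\ge0$, Markov's inequality and independence give

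$$
P[Y>0]\le M(\tau)\triangleq E[e^{\tau Y}]=\exp\Big[-\tau C+\sum_{j\in J}\Lambda_j(\tau\kappa_j)\Big]. \tag{8}
$$

Each $\Lambda_j$ is even, so bound (7) equals $\inf_{\tau\ge0}M(\tau)$.

(b) By nondegeneracy, Lemma II.1 now gives $\|\mathbf z\|_1\ge\Gamma$ for every $\mathbf z\in[-1,1]^J$ with $\boldsymbol\kappa'\mathbf z\ge C$.

If $Y\le0$ almost surely, then $\inf M=P[Y\ge0]$ by bounded convergence. The argument for (6), with $V=\{Y\ge0\}$, shows that this is at most bound (5).

Otherwise $M(\tau)\to\infty$ as $\tau\to\infty$. Also $M'(0)=-C<0$ by (3). Hence $M$ has a minimizer $\tau>0$, at which $E[Ye^{\tau Y}]=0$. Let $Q$ be the probability measure with density $e^{\tau Y}/M(\tau)$ with respect to $P$, and put $\mathbf z=E_Q[\boldsymbol\eta]$. Since $E_Q[Y]=0$, we have $\boldsymbol\kappa'\mathbf z=C$, and so $\|\mathbf z\|_1\ge\Gamma$. With $\mathbf s$ chosen as before, Jensen's inequality gives, for every $\theta\ge0$,

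$$
e^{\sum_j\Lambda_j(\theta)}=E\big[e^{\theta\mathbf s'\boldsymbol\eta}\big]
=M(\tau)\,E_Q\big[e^{\theta\mathbf s'\boldsymbol\eta-\tau Y}\big]
\ge M(\tau)\,e^{\theta\mathbf s'\mathbf z}\ge M(\tau)\,e^{\theta\Gamma}. \tag{9}
$$

Thus $M(\tau)$ is at most bound (5). ∎

### C. Remarks on the Assumptions

Inequality (8) does not use symmetry. Minimizing it over $\tau\ge0$ gives the asymmetric bound of [4, Corollary II.7].

Nondegeneracy cannot simply be dropped from Theorem II.3(b). Let $|J|=\Gamma=2$, $\boldsymbol\beta=(1,0)$ and $C=1$, and let $\eta_1,\eta_2$ be independent and uniform on $\{-1,1\}$. Then (3) holds. However, bound (7) equals $\inf_{\tau\ge0}e^{-\tau}\cosh\tau=1/2$, whereas bound (5) equals $1/4$.

## III. Inventory Control with QoS Constraints

### A. The Robust Inventory Constraints

The model of [4, Section III] has initial inventory $x_1$, orders $u_1,\dots,u_N$, and demands $w_j=\overline w_j+\hat w_j\eta_j$ with $\hat w_j>0$. The $\eta_j$ are again independent, with mean zero and values in $[-1,1]$. The *Quality of Service (QoS)* constraint for period $k$ forbids a shortage. It fails when

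$$
Y_k\triangleq\sum_{j=1}^k\hat w_j\eta_j-C_k>0,\qquad\text{where } C_k=x_1+\sum_{j=1}^k(u_j-\overline w_j).
$$

The robust formulation uses a single budget $\Gamma\in(0,N]$. It protects the periods $k\le\Gamma$ completely. For $k>\Gamma$, it requires

$$
\sum_{j\in S}\hat w_j+(\Gamma-\lfloor\Gamma\rfloor)\hat w_t\le C_k \tag{10}
$$

for all $S\subseteq\{1,\dots,k\}$ with $|S|=\lfloor\Gamma\rfloor$ and all $t\in\{1,\dots,k\}\setminus S$.

### B. Bounds on the Shortage Probability

The next theorem contains [4, Theorem III.3], where the a priori bound is stated for symmetric demands. Because all the weights $\hat w_j$ are positive, symmetry is unnecessary.

**Theorem III.1** *Let the demands be independent and bounded as above, but not necessarily symmetric. If $\Gamma<k\le N$ and the orders satisfy (10), then*

$$
\begin{aligned}
P[Y_k>0]&\le\exp\Big[-\sup_{\tau\ge0}\Big(\tau C_k-\sum_{j=1}^k\Lambda_j(\tau\hat w_j)\Big)\Big]\\
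&\le\exp\Big[-\sup_{\theta\ge0}\Big(\theta\Gamma-\sum_{j=1}^k\Lambda_j(\theta)\Big)\Big]
\le\exp\Big[-\frac{\Gamma^2}{2k}\Big].
\end{aligned}
$$

*Proof:* Condition (10) is (3) with $J=\{1,\dots,k\}$, $C=C_k$ and $\kappa_j=\beta_j=\hat w_j>0$. With $Y=Y_k$, the first inequality follows from (8).

For the second, follow the proof of Theorem II.3(b). It uses symmetry only in the first equalities of (6) and (9), and these hold without symmetry when $\mathbf s=(1,\dots,1)$. It therefore suffices to show that $\mathbf z\ge\mathbf 0$. In both cases $\mathbf z=E[W\boldsymbol\eta]/E[W]$, where $W$ is $\mathbf 1\{Y\ge0\}$ or $e^{\tau Y}$, and so is nondecreasing in each $\eta_j$. Let $W_j$ be $W$ with $\eta_j$ replaced by $0$. Then $\eta_jW\ge\eta_jW_j$, and independence gives

$$
E[\eta_jW]\ge E[\eta_j]\,E[W_j]=0.
$$

For the third, convexity gives $e^{\theta\eta_j}\le\cosh\theta+\eta_j\sinh\theta$. Hence $E[e^{\theta\eta_j}]\le\cosh\theta$, and we conclude as in Theorem II.2(b). ∎

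## IV. Conclusions

For independent, bounded and symmetric data, the a priori bound of Paschalidis and Kang follows from two facts. The mean violating scenario uses up the budget, and by Jensen's inequality only a rare event can move the mean that far. For nondegenerate solutions, the same reasoning applied to a tilted mean shows that their a posteriori bound is at least as tight. In their inventory model these means are nonnegative, so both conclusions hold for independent bounded demands without symmetry.
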